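# Certifying Counterfactual Fairness for Causal Bandit: Sharp Bounds and a Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

An online recommender is counterfactually fair to a customer if her expected reward would have been nearly the same with a different sensitive attribute. When that attribute influences her other features, experiments generally cannot identify this quantity, and fairness must be certified through bounds. We determine, for every Markovian causal graph, how hard the sharp bounds are to compute as the feature domains grow. Two graphical tests separate three cases. In the first, a polynomial-time recursion gives the bounds exactly. In the second, exact computation is NP-hard, but any constant accuracy is achievable in quasi-polynomial time. In the third, it is NP-hard even to distinguish an almost perfectly fair recommendation from one that may be almost maximally unfair. It follows that fair no-regret learning is statistically possible on every graph. Under the randomized exponential time hypothesis, it is possible in polynomial time exactly in the first case.

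## 1 Introduction

Causal notions of fairness ask how a person would have been treated with a different sensitive attribute. Counterfactual fairness [2] and its path-specific variants [4] ask this about an individual with known features. The answer depends on structural equations that experiments do not reveal [3].

We consider online recommendation, where a bandit algorithm must be fair to each arriving customer. Huang, Zhang and Wu [1] formulated this problem. Their F-UCB algorithm estimates the counterfactual reward when no other user feature descends from the sensitive attribute. In practice, features such as education, occupation and income usually do. For that case, [1] and [3] bound the counterfactual reward by minimizing and maximizing over the affected features, which discards what is known about their distribution. Sharp bounds can be written as polynomial programs with exponentially many variables [8]. This leaves open which causal graphs allow fairness to be certified efficiently.

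We answer that question for all Markovian graphs. The answer depends only on the graph of the user features lying between the sensitive attribute and the reward. If this graph has no v-structure, the sharp bounds are nested tail averages. If it contains a pattern that we call a *bypass*, approximating the worst-case discrepancy within any constant below the trivial $1/2$ is NP-hard. Every remaining graph has intermediate complexity: it admits a quasi-polynomial approximation scheme, but no polynomial one under the exponential time hypothesis.

The approximation scheme is our main technical contribution. It shows that a nearly worst-case counterfactual model can be specified by polylogarithmically many bits. We also show that the exponent of the polylogarithm must grow with the graph. Finally, we give a bandit algorithm that is fair in every round without identifiability, and we transfer the hardness results to all bandit algorithms.

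## 2 Background

**Definition 1 (Markovian structural causal model [5]).** A model on a directed acyclic graph $\mathcal G$ gives each variable $v$ a finite domain and an equation $v=f_v(Pa(v),U_v)$. Here $Pa(v)$ denotes the parents of $v$, and the hidden variables $U_v$ are mutually independent.

The intervention $do(s')$ replaces the equation of $S$ by the constant $s'$. We write $Y(s')$ for the resulting value of $Y$. The *tables* $P(v\mid Pa(v))$ determine every observational and interventional distribution. Models with the same graph and tables are called *compatible*. No experiment distinguishes them, although their counterfactuals may differ.

**Definition 2 (v-structure).** A v-structure is a triple $u\to c\leftarrow v$ in which $u$ and $v$ are distinct and not adjacent.

The exponential time hypothesis (ETH) states that 3SAT on $n$ variables requires time $2^{\Omega(n)}$. Its randomized version asserts the same for bounded-error algorithms.

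## 3 Certifying Counterfactual Fairness in Bandit

As in [1], the graph $\mathcal G$ contains user features $\mathbf X$, arm features $\mathbf A$, intermediate features $\mathbf I$, and a reward $R\in[0,1]$. User features have no parents outside $\mathbf X$ and include a binary sensitive attribute $S$. The learner sets $\mathbf A$, so we treat these nodes as roots. The reward has no children.

Fix a customer with profile $x$, where $P(x)>0$. Let $s$ be her sensitive value and $s'$ the other value. A policy $\pi$ for her is a distribution over arms. Write $r_a(x)=\mathbb E[R\mid x,do(a)]$ and $r_\pi=\sum_a\pi(a)r_a$. The counterfactual discrepancy and its worst case are

$$
\Delta_\pi(x)=\sum_a\pi(a)\,\mathbb E[R(a,s')\mid x]-r_\pi(x),
\qquad
\bar\Delta_\pi(x)=\max_{\text{compatible models}}|\Delta_\pi(x)|.
$$

For $\tau\in(0,1]$, the policy is *$\tau$-fair* if $|\Delta_\pi(x)|\le\tau$, and *certifiably $\tau$-fair* if $\bar\Delta_\pi(x)\le\tau$.

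### 3.1 Modeling the Counterfactual World via Kernels

Let $\mathbf B$ be the set of user features, other than $S$, that lie on a directed path from $S$ to $R$. Put $m=|\mathbf B|$. The *mediator graph* $\mathcal H$ has nodes $\mathbf B\cup\{R\}$. It keeps the edges of $\mathcal G$ within $\mathbf B$. It has an edge $v\to R$ whenever $\mathcal G$ has a directed path from $v$ to $R$ whose interior lies in $\mathbf I$. In $\mathcal H$, let $pa(v)$ be the parents of $v$, let $an(v)$ be its strict ancestors, and let $An(v)=an(v)\cup\{v\}$.

For an assignment $b$ to $\mathbf B$, let $x[b]$ be the profile $x$ with $S$ changed to $s'$ and $\mathbf B$ changed to $b$. For $v\in\mathbf B$, put $p_v=P(x_v\mid x_{Pa(v)})$ and define the following set of distributions on the values of $v$:

$$
\mathcal K_v(b_{pa(v)})=
\begin{cases}
\{\text{the point mass at }x_v\}&\text{if }x[b]_{Pa(v)}=x_{Pa(v)},\\
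\{q:\ p_v\,q(\cdot)\le P(\cdot\mid x[b]_{Pa(v)})\}&\text{otherwise.}
\end{cases}
\tag{1}
$$

A *strategy* $Q$ chooses a kernel $Q_v(\cdot\mid b_{pa(v)})\in\mathcal K_v(b_{pa(v)})$ for each node and each parent assignment. It induces the law $\prod_vQ_v(b_v\mid b_{pa(v)})$.

**Theorem 1 (Sharp bounds).** The laws of $\mathbf B(s')$ given $\mathbf X=x$ that arise in compatible models are exactly those induced by strategies.

The proof is in Appendix B. For a function $g$ of $b_{pa(R)}$ with values in $[0,1]$, let

$$\operatorname{val}(g)=\max_Q\mathbb E_Q[g].$$

Taking $g(b)=r_\pi(x[b])$, the sharp bounds on the counterfactual reward are $1-\operatorname{val}(1-g)$ and $\operatorname{val}(g)$. The quantity $\bar\Delta_\pi(x)$ is the larger of their distances from $r_\pi(x)$.

**Remark.** Theorem 2 of [1] averages the intermediate features under their factual law, so it can fail when that law responds to $S$. In the chain $S\to B\to I\to R$ with separator $\{I\}$, both of its endpoints equal the factual reward. Our bounds include this response through $r_\pi(x[b])$.

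### 3.2 Three Types of Causal Graphs

**Definition 3 (Bypass and type).** A *bypass* is a pair $u,v\in\mathbf B$ such that $u\in an(v)\setminus pa(v)$ and $u$ has a child in $\mathcal H$ outside $An(v)$. The graph $\mathcal G$ has

- **type I** if $\mathcal H$ has no v-structure;
- **type II** if $\mathcal H$ has a v-structure but no bypass;
- **type III** if $\mathcal H$ has a bypass.

In a bypass, $u$ influences $v$ only indirectly and also reaches the reward by a separate route. Lemma 2 shows that type I graphs have no bypass, so every graph has exactly one type. The type can be found in time polynomial in the size of the graph.

We fix $\mathcal G$ and let the domains grow. An input consists of rational tables, a profile and a policy, and $N$ denotes its length. For $0<\varepsilon<1/2$, the problem $\mathrm{GAP}_\varepsilon$ is to distinguish $\bar\Delta_\pi(x)\le\varepsilon$ from $\bar\Delta_\pi(x)\ge1-\varepsilon$.

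**Theorem 2 (Trichotomy).** Fix any causal graph $\mathcal G$.

1. If $\mathcal G$ has type I, the sharp bounds can be computed exactly in polynomial time.
2. If $\mathcal G$ has type II, they can be computed deterministically within additive error $\varepsilon$ in time $\exp\big(O((\log N/\varepsilon)^{C})\big)$, where $C$ depends only on $\mathcal G$. Exact computation is NP-hard. Under ETH, $\mathrm{GAP}_\varepsilon$ has no polynomial-time algorithm for any fixed $\varepsilon$.
3. If $\mathcal G$ has type III, $\mathrm{GAP}_\varepsilon$ is NP-hard for every fixed $\varepsilon$.

Both algorithms return strategies attaining the reported values. The gap hardness persists when every profile has probability at least $N^{-O(1)}$.

Under ETH, NP-hard problems have no quasi-polynomial algorithms, so the three types have different complexities.

*Proof Sketch.* Without v-structures, the kernels can be optimized backwards. Without bypasses, each kernel may depend on all its ancestors without changing the optimum, and this permits repeated sampling. A v-structure encodes the densest subgraph problem, and a bypass encodes label cover. Appendices C and D give the proofs. ∎

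**Remark.** Theorems 1 and 2 also cover a fixed decision rule that is re-evaluated at the counterfactual profile, as in [2]. It suffices to regard the decision as an intermediate feature.

### 3.3 Bounding Algorithms

For type I, list $\mathcal H$ in topological order as $v_1,\dots,v_m,v_{m+1}=R$. Start from $g_{m+1}=g$ and compute

$$
g_i(b_{pa(v_i)})=\max_{q\in\mathcal K_{v_i}(b_{pa(v_i)})}\ \sum_{b_{v_i}}q(b_{v_i})\,g_{i+1}(b_{pa(v_{i+1})}).
\tag{2}
$$

Then $\operatorname{val}(g)=g_1$. In the second case of (1), the maximum is the mean of the top $p_{v_i}$ fraction of the distribution of $g_{i+1}$. It is found by sorting.

For type II, the best kernel at one node depends on kernels at nodes it cannot see. We replace it by a best response to a short list of samples of those nodes. The lists are unknown, so they become new unconstrained variables, which we call *advice*. Each advice function depends on a set of nodes called its *scope*. An advice function can in turn be replaced by a best response to advice with smaller scopes. In the end only one short string remains to be searched. Steps A and B below are specified in Appendix C.

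> **Algorithm 1: Advice Elimination**
>
> 1. Start with $W=\mathbf B$, payoff $g$, and no advice.
> 2. While $W\ne\emptyset$:
>    - Choose $v\in W$ with no child in $W$.
>    - While some scope contains $v$, eliminate a largest such scope by Step A.
>    - Eliminate $v$ by Step B.
> 3. Select the largest entry of the remaining payoff table.
> 4. Undo the eliminations and obtain a strategy by Lemma 3.

The dependence of the exponent on the graph is unavoidable.

**Theorem 3 (No uniform exponent).** Assume ETH. For every $c$ there are a type II graph and an $\varepsilon>0$ for which the sharp bounds cannot be computed within $\varepsilon$ in time $\exp(O((\log N)^c))$.

The proof is in Appendix D.

### 3.4 Fair Bandit Algorithm

Now the tables are unknown, and customers $x_1,\dots,x_T$ arrive independently. Let $M$ be the number of profile–arm pairs. We assume that every profile has probability at least a known $\rho>0$, and that a default arm $a_0$ always has reward zero. Compatible models generate identically distributed data, so we compare with the best certifiably fair policy:

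$$
\mathcal R_T=\sum_{t=1}^T\big(\mathrm{OPT}(x_t)-r_{\pi_t}(x_t)\big),
\qquad
\mathrm{OPT}(x)=\max\{r_\pi(x):\bar\Delta_\pi(x)\le\tau\}.
$$

> **Algorithm 2: Fair Causal Bandit with Sharp Bounds** (accuracy $\gamma\in(0,1)$)
>
> 1. For $T_1=\Theta\big(M\log(M/\delta)/(\tau\rho^3\gamma^2)\big)$ rounds, play a uniform arm with probability $\tau$ and $a_0$ otherwise.
> 2. Estimate the tables of $\mathbf X$ and the mean rewards $\hat r$. Let $\hat\Delta$ be the worst-case discrepancy under these estimates.
> 3. In each later round:
>    - Find $\bar\pi$ maximizing $F(\pi)=\hat r_\pi(x_t)-\tau^{-1}(\hat\Delta_\pi(x_t)-\tau)_+$ to within $2\gamma/\tau$.
>    - Compute $D\in[\hat\Delta_{\bar\pi}(x_t)+\gamma,\ \hat\Delta_{\bar\pi}(x_t)+2\gamma]$.
>    - Follow $\bar\pi$ with probability $\min\{1,\tau/D\}$, and play $a_0$ otherwise.

Call a learner *successful* if there is a polynomial $T_0(M,1/\rho,\log(1/\delta))$ with the following property. For $\tau=1/10$, every $T\ge T_0$ and every model, with probability at least $1-\delta$ all rounds are $\tau$-fair and $\mathcal R_T\le T/10$.

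**Theorem 4 (Fair learning without identifiability).** Fix a graph in which $\mathbf A$ has a directed path to $R$.

1. With probability at least $1-\delta$, Algorithm 2 is certifiably $\tau$-fair in every round and satisfies $\mathcal R_T\le T_1+7\gamma T/\tau$. It runs in polynomial time on type I, and in quasi-polynomial time for fixed $\gamma$ on type II.
2. No successful learner runs in polynomial time on type II, assuming randomized ETH. The same holds on type III, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Choosing $\gamma=T^{-1/3}$ gives regret of order $T^{2/3}$ on every graph. The obstruction in part 2 is therefore computational.

*Proof Sketch.* The sharp bounds are stable under estimation error, and $F$ is concave. Conversely, simulating a successful learner solves $\mathrm{GAP}_{1/10}$. Appendix E gives the details. ∎

## 4 Examples

We illustrate the results by direct calculation and report no experiments. The table shows that one edge can move a graph from the easiest type to the hardest, and another can move it back.

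| Mediator graph | Type |
|---|---|
| $B_1\to R\leftarrow B_2$ | II |
| $B_1\to B_2\to R$ and $B_1\to B_3\to R$ | II |
| $B_1\to B_2\to B_3\to R$ | I |
| The same chain with $B_1\to R$ | III |
| The same chain with $B_1\to R$ and $B_1\to B_3$ | I |

Adding edges until the graph has type I gives valid bounds, but at a cost in reward. Take the first graph, with $S$ a parent of all three nodes. Suppose that $p_{B_1}=p_{B_2}=0.8$ and that both features are uniform bits under $s'$. Consider an arm with mean reward $1/2$ under $s$ and reward $\mathbb 1[B_1=B_2]$ under $s'$. By (1), each counterfactual bit has mean in $[3/8,5/8]$. Mixing this arm with $a_0$ at threshold $\tau=0.05$ gives the following.

| Method | Counterfactual reward | Allowed probability of the arm |
|---|---|---|
| Minimum and maximum over $b$ | $[0,1]$ | $0.1$ |
| Add $B_1\to B_2$ and use (2) | $[3/8,5/8]$ | $0.4$ |
| Sharp bounds | $[15/32,17/32]$ | $1$ |

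## 5 Related Work

**Causal Bandits and Fairness.** Causal bandits were introduced in [15], and [1] added counterfactual fairness. Huh, Bae and Lee [16] obtain minimax rates for a logistic model whose counterfactual feature maps are known. We assume no such knowledge.

**Counterfactual Bounds.** Linear programming bounds go back to [6, 7], with extensions in [13, 14]. General formulations use polynomial programs [8] or credal networks [9]. NP-hardness is known when the network grows with the input [10, 12]. Theorem 1 and recursion (2) are elementary and close to earlier work. They combine the contamination bounds of Horowitz and Manski [17] with the product structure in [9], and Lally, Kazemi and Paoletti [11] derive related sharp bounds for Markov decision processes. To our knowledge, no earlier work classifies the approximability of counterfactual bounds for every fixed graph.

**Teams and Games.** Our types parallel the classical, partially nested [18] and nonclassical information structures of team theory. Exact optimization of particular small teams is NP-hard [19]. Our bypass construction is related to channel coding, whose inapproximability is shown in [20]. Best response to enumerated samples underlies approximation schemes for dense problems [21] and free games [22], and Barman [23] treats bipartite densest subgraph by sparsification. Players in a free game receive independent questions. Our recursion on advice handles overlapping information and constrained randomization at every node. Theorem 3 adapts the low-degree extension technique of [24].

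## 6 Conclusions

We classified all Markovian causal graphs by the complexity of certifying counterfactual fairness for a customer with a known profile. V-structures determine whether the sharp bounds are polynomial-time computable, and bypasses determine whether they can be approximated in quasi-polynomial time. The same classification determines when fair bandit learning is efficient. The exponent in our scheme is large, and we have not determined its optimal value. Hidden confounders and partially observed profiles lie outside the classification.

## Appendix A: Nomenclature and Assumptions

We write $\Omega_J$ for the joint domain of a node set $J$. A set is *ancestral* if it contains all ancestors in $\mathcal H$ of its members. Constants may depend on $\mathcal G$. The proofs use the following published results.

**(F1) Balanced biclique [25].** Deciding whether a graph contains $K_{k,k}$ as a subgraph, with $k$ part of the input, is NP-hard.

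**(F2) Densest subgraph [26].** Under ETH, for every fixed $\eta>0$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $\eta\binom k2$ edges. Here $k$ is part of the input. The same reduction excludes randomized algorithms under randomized ETH.

**(F3) PCP theorem [27].** For some $\zeta>0$, it is NP-hard to distinguish satisfiable 3SAT formulas from those in which every assignment violates at least a $\zeta$ fraction of the clauses. Hence, under ETH, there is a $\xi>0$ such that this problem cannot be solved in time $2^{O(n^\xi)}$ on formulas of size $n$.

**(F4) Label cover [27–29].** For every $\eta>0$ there is an alphabet $\Sigma$ for which the following is NP-hard. The input is a biregular bipartite graph on $Y\cup Z$, with a map $\phi_{zy}:\Sigma\to\Sigma$ on each edge. A labeling $\lambda$ satisfies an edge if $\phi_{zy}(\lambda(z))=\lambda(y)$. The task is to distinguish fully satisfiable instances from those where every labeling satisfies at most an $\eta$ fraction of the edges.

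**(F5) Hedge [30].** Against any $J$ linear payoffs on the simplex over $n$ actions, each bounded in absolute value by $L$, exponential weights has average regret $O(L\sqrt{\log n/J})$.

We also use a standard consequence of Hoeffding's lemma. If each of $n$ quantities is an average of $t$ independent $[0,1]$ variables, then

$$
\mathbb E\big[\text{largest absolute deviation from its mean}\big]\le\sqrt{\ln(2n)/(2t)}.
\tag{3}
$$

## Appendix B: Sharp Bounds of Unidentifiable Counterfactual Fairness

*Proof of Theorem 1.* The event $\mathbf X=x$ is the intersection of the events $f_v(x_{Pa(v)},U_v)=x_v$ over $v\in\mathbf X$. Each involves one hidden variable, so the hidden variables remain independent after conditioning.

Non-descendants of $S$ keep their values under $do(s')$. Every parent of a node of $\mathbf B$ is such a non-descendant, is $S$, or lies in $\mathbf B$. Therefore the conditional law of $\mathbf B(s')$ is the product of the kernels

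$$
Q_v(c\mid z)=P\big(f_v(z,U_v)=c\ \big|\ f_v(x_{Pa(v)},U_v)=x_v\big),\qquad z=x[b]_{Pa(v)}.
$$

This kernel is the point mass at $x_v$ when $z=x_{Pa(v)}$. It always satisfies $p_vQ_v(c\mid z)\le P(c\mid z)$. Thus it is a strategy.

Conversely, take a strategy. For parent assignments $z$ that it does not specify, put $Q_v(\cdot\mid z)=P(\cdot\mid z)$. For each $v\in\mathbf B$, independently, let $U_v$ be a random function from parent assignments to values, generated as follows. First draw its value at $x_{Pa(v)}$ from the table. If that value is $x_v$, draw its value at every other $z$ from $Q_v(\cdot\mid z)$. Otherwise draw it from

$$
\frac{P(\cdot\mid z)-p_vQ_v(\cdot\mid z)}{1-p_v},
$$

which is a distribution by (1). If $p_v=1$, then $Q_v(\cdot\mid z)=P(\cdot\mid z)$ and the second case never occurs. The resulting model has the given tables and the prescribed kernels. ∎

The hidden variables of $\mathbf I$ and $R$ are independent of those of $\mathbf X$. Also, $r_a$ does not depend on descendants of $S$ outside $\mathbf B\cup\{S\}$. Hence $\mathbb E[R(a,s')\mid x]=\mathbb E_Q[r_a(x[b])]$, as used in Section 3.1.

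**Lemma 1 (Stability).** Consider two models whose table rows for $\mathbf X$ differ by at most $\eta$ in total variation, and whose mean rewards differ by at most $\eta'$. Suppose $p_v\ge\rho$ in both models for all $v\in\mathbf B$. Then their values of $\bar\Delta_\pi(x)$ differ by at most $2m\eta/\rho+2\eta'$.

*Proof.* The first case of (1) is the same in both models. In the second case, let $\theta,\theta'$ be the two rows and $p,p'$ the two factual probabilities. Suppose $pq\le\theta$. Truncating $q$ at $\theta'/p'$ removes mass

$$
\frac1{p'}\sum_c\big(p'q(c)-\theta'(c)\big)_+
\le\frac{|p-p'|+\sum_c(\theta(c)-\theta'(c))_+}{p'}
\le\frac{2\eta}{\rho}.
$$

Since $\theta'/p'$ has total mass at least one, the removed mass can be put back below this cap. This gives a feasible $q'$ within $2\eta/\rho$ of $q$. Coupling node by node, every strategy's law is within $2m\eta/\rho$ of the law of a strategy for the other model. The factual and counterfactual rewards each contribute at most $\eta'$ more. The argument is symmetric. ∎

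## Appendix C: Algorithms for Types I and II

### C.1 Type I

**Lemma 2.** Suppose $\mathcal H$ has no v-structure, and let $v_1,\dots,v_{m+1}=R$ be a topological order. Then, for $i\le m$,

$$v_i\in pa(v_{i+1})\subseteq pa(v_i)\cup\{v_i\}.$$

Moreover, $\mathcal H$ has no bypass.

*Proof.* Every node except $R$ has a child, so $v_m\to R$. Every other parent of $R$ is adjacent to $v_m$, and hence is a parent of $v_m$. After deleting $R$, every node except $v_m$ therefore still has a child. Induction proves the displayed statement.

Now suppose $u$ precedes $v_i$ and is not its parent. By the inclusions, $u$ is not a parent of any later node. All its children precede $v_i$, so they are ancestors of $v_i$. Thus $(u,v_i)$ is not a bypass. ∎

The inclusions make (2) well defined. By backward induction, $g_i$ bounds the conditional payoff given $v_1,\dots,v_{i-1}$ under every strategy. The maximizers in (2) depend only on parents and attain these bounds. This proves part 1 of Theorem 2.

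### C.2 Revealing the Ancestors

An *ancestral strategy* chooses $Q_v(\cdot\mid b_{an(v)})\in\mathcal K_v(b_{pa(v)})$. It obeys the same constraints as a strategy, but its choices may depend on all ancestors.

**Lemma 3.** If $\mathcal H$ has no bypass, an ancestral strategy can be converted in polynomial time into a strategy whose payoff $\mathbb E[g]$ is at least as large.

*Proof.* For $u\in\mathbf B$, let

$$\Phi(u)=\{v\in\mathbf B:u\in an(v)\setminus pa(v)\}.$$

The absence of bypasses says that

$$
v\in\Phi(u)\quad\Longrightarrow\quad\text{every child of }u\text{ in }\mathcal H\text{ lies in }an(v).
\tag{4}
$$

In particular, no descendant of such a $v$ is a child of $u$. Thus $\Phi(u)$ is closed under taking descendants in $\mathbf B$.

Process the distinct nonempty sets $\Phi(u)$ in order of nonincreasing size. We maintain the invariant that, once $\Phi(u)$ has been processed, no $Q_v$ with $v\in\Phi(u)$ depends on $b_u$.

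Let $\Phi$ be the current set, and define

$$
\Lambda=\bigcap_{v\in\Phi}an(v),\qquad
D=\{u:\Phi(u)\supseteq\Phi\},\qquad
E=\Lambda\setminus D.
$$

The set $\Lambda$ is ancestral, contains $D$, and is disjoint from $\Phi$. We make three observations.

**(a)** By (4), all children of nodes in $D$ lie in $\Lambda$. Hence neither $g$ nor any constraint set $\mathcal K_w$ with $w\notin\Lambda$ depends on $b_D$.

**(b)** If $w\notin\Lambda\cup\Phi$, then $Q_w$ does not depend on $b_D$. Indeed, suppose $u\in D$ is an ancestor of $w$. By (a), $w\in\Phi(u)$. Thus $\Phi(u)$ strictly contains $\Phi$ and has already been processed.

**(c)** If $u\in E$, then $\Phi(u)\subsetneq\Phi$. Indeed, some $v\in\Phi$ lies outside $\Phi(u)$. Since $u\in an(v)$, this $v$ is a child of $u$. By (4), every member of $\Phi(u)$ descends from $v$, and hence belongs to $\Phi$.

Let $G(b_E,b_D)$ be the expected payoff when $\Lambda$ is fixed to these values and the other nodes follow their kernels. Choose $d(b_E)$ maximizing $G(b_E,\cdot)$. In every $Q_v$ with $v\in\Phi$, replace the argument $b_D$ by $d(b_E)$.

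The new kernels form an ancestral strategy, by (a) and because $E\subseteq an(v)$. The law of $b_\Lambda$ is unchanged. By (a) and (b), the conditional payoff becomes $G(b_E,d(b_E))$, so the payoff does not decrease. The kernels in $\Phi$ no longer depend on $b_D$. Any new dependence is on $b_E$, which preserves the invariant by (c).

At the end, every kernel depends only on its parents. All tables used have polynomial size because the graph is fixed. ∎

### C.3 Advice Elimination

By Lemma 3, it suffices to optimize over ancestral strategies. We work with a larger class of problems.

A *program* consists of an ancestral set $W\subseteq\mathbf B$, a family $\mathcal J$ of ancestral subsets of $W$ called scopes, a finite alphabet $\Gamma_J$ for each scope, and an explicit table

$$g:\Omega_W\times\prod_{J\in\mathcal J}\Gamma_J\to[0,1].$$

A *solution* consists of an ancestral strategy on $W$ and arbitrary advice functions $\alpha_J:\Omega_J\to\Gamma_J$. Its payoff is

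$$\mathbb E\big[g\big(b_W,(\alpha_J(b_J))_{J\in\mathcal J}\big)\big].$$

Advice enters only the payoff and does not affect the law of $b_W$. Advice functions with the same scope are merged by taking the product of their alphabets.

Suppose the table has at most $2^\ell$ entries, where $\ell\ge1$. Fix $\eta\in(0,1)$ and put $t=\lceil4\ell/\eta^2\rceil$. For $n\le2^\ell$, the right side of (3) is at most $\eta/2$. Let $v\in W$ have no child in $W$. Since $W$ is ancestral, $v$ has no strict descendant in $W$.

**Step A (eliminate a scope).** Let $J$ be a largest scope containing $v$. Write the table as $g(b_J,y,c)$, where $c\in\Gamma_J$ and $y$ lists all remaining arguments. Remove $\alpha_J$ and introduce:

- for each $w\in W\setminus J$, advice with scope $J\cap An(w)$ and alphabet $\Omega_w^t$;
- for each other old scope $J'$, advice with scope $J\cap J'$ and alphabet $\Gamma_{J'}^t$.

The new scopes are ancestral. They are proper subsets of $J$, because $v\notin An(w)$ and $J\not\subseteq J'$. Together, the new advice specifies $t$ values $y^1,\dots,y^t$ of $y$. With a fixed rule for ties, define

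$$
\hat c\in\arg\max_c\frac1t\sum_{i=1}^tg(b_J,y^i,c),
\qquad
g'(b_J,y,y^1,\dots,y^t)=g(b_J,y,\hat c).
$$

**Step B (eliminate a node).** Suppose no scope contains $v$. Write the table as $g(y,b_v)$. Remove $v$ and introduce advice with scope $an(v)$ that specifies $t$ values $y^1,\dots,y^t$ of $y$. Reading $b_{pa(v)}$ from $y$, compute by sorting

$$
\hat q\in\arg\max_{q\in\mathcal K_v(b_{pa(v)})}\ \sum_{b_v}q(b_v)\,\frac1t\sum_{i=1}^tg(y^i,b_v),
$$

and define

$$
g'(y,y^1,\dots,y^t)=\sum_{b_v}\hat q(b_v)\,g(y,b_v).
$$

**Lemma 4.** In either step, every solution of the new program yields a solution of the old program with the same payoff. The optimal payoff decreases by at most $\eta$.

*Proof for Step A.* All new scopes lie in $J$. In any new solution, $\hat c$ is therefore a function of $b_J$ and can serve as $\alpha_J$. This proves the first claim.

For the second, fix an optimal old solution. Realize its kernels as deterministic functions of their ancestors and of independent seeds, one per node. Let $\omega$ collect the seeds of $W\setminus J$. Given $b_J$ and $\omega$, generate those nodes and evaluate the other advice functions. Call the result $y(b_J,\omega)$. Since $J$ is ancestral, $b_J$ is independent of $\omega$. Thus $y(b_J,\omega)$ has the conditional law of $y$ given $b_J$.

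For fixed $\omega$, the coordinate $b_w$ of this tuple depends only on $b_{J\cap An(w)}$. Likewise, the coordinate $\alpha_{J'}(b_{J'})$ depends only on $b_{J\cap J'}$, because $J'$ is ancestral. Hence, for any seeds $\omega^1,\dots,\omega^t$, the functions $y^i=y(\cdot,\omega^i)$ are legal new advice.

Draw these seeds independently, and keep the rest of the old solution. For each $b_J$, (3) gives

$$
\mathbb E\max_c\left|\frac1t\sum_i g(b_J,y^i,c)-\mathbb E_\omega\, g(b_J,y(b_J,\omega),c)\right|\le\frac\eta2.
$$

The conditional payoff of $\hat c$ falls short of the best conditional payoff by at most twice this maximum. Averaging over $b_J$, the expected loss is at most $\eta$. Some fixed choice of the seeds therefore loses at most $\eta$.

*Proof for Step B.* In any new solution, $\hat q$ is a feasible kernel depending only on $b_{an(v)}$. Using it at $v$ gives an old solution with the same payoff.

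Conversely, fix an optimal old solution. The node $v$ has no strict descendant in $W$ and lies in no scope. Hence $b_v$ and $y$ are independent given $b_{an(v)}$, and the law of $y$ does not depend on $Q_v$. For each $b_{an(v)}$ of positive probability, (3) provides values $y^1,\dots,y^t$ such that

$$
\max_{c\in\Omega_v}\left|\frac1t\sum_i g(y^i,c)-\mathbb E[g(y,c)\mid b_{an(v)}]\right|\le\frac\eta2.
$$

Use these as advice. Every feasible $q$ is then evaluated within $\eta/2$, so $\hat q$ loses at most $\eta$. ∎

*Analysis of Algorithm 1.* While a node $v$ is being processed, Step A removes a largest scope containing $v$ and creates only smaller scopes. Each subset is therefore removed at most once during this phase. The total number of steps is at most $K=m(2^m+1)$.

At the end $W=\emptyset$, so a solution is a single entry of the table, and the largest entry is optimal. Take $\eta=\varepsilon/K$. Lemmas 3 and 4 give a strategy with payoff at least $\operatorname{val}(g)-\varepsilon$.

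Each step replaces $\ell$ by at most $(t+1)\ell\le6\ell^2/\eta^2$. Initially $\ell=\ell_0=O(\log N)$, so throughout

$$
\ell\le(6\ell_0/\eta^2)^{2^K}=O\big((\log N/\varepsilon)^{2^{K+1}}\big).
$$

The entries have polynomial bit length because the number of steps is constant. Each table is computed in time polynomial in $N$ and in the sizes of the old and new tables. This proves the algorithmic claim in part 2 of Theorem 2. ∎

## Appendix D: Hardness for Types II and III

### D.1 Realizing Constraints by Causal Tables

For each $v\in\mathbf B$, choose a set of values, a kernel $\theta_v(\cdot\mid b_{pa(v)})$, and an integer $n_v\ge1$. Also choose a Boolean payoff $g(b_{pa(R)})$. We construct tables on $\mathcal G$ for which the worst-case discrepancy equals the maximum of $\mathbb E[g]$ subject to

$$
Q_v(\cdot\mid b_{pa(v)})\le n_v\,\theta_v(\cdot\mid b_{pa(v)}).
\tag{5}
$$

Let $S$ be uniform, and make the user features outside $\mathbf B\cup\{S\}$ constant. Each node of $\mathbf B$ carries a tag in $\{s,s'\}$ together with a value. It copies the tag from a designated parent in $\mathbf B\cup\{S\}$. With tag $s$, its value is uniform on $n_v$ symbols. With tag $s'$, its value is drawn from $\theta_v$. Rows whose parents have inconsistent tags are arbitrary.

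Each intermediate feature copies the tuple of its parents, so the reward can read $pa(R)$. An arm $a_1$ has reward $1-g$ when all these nodes carry tag $s'$, and reward $1$ otherwise. Since $\mathcal G$ is fixed, the construction has size polynomial in the chosen domain sizes and the $n_v$.

Call a profile *hard* if it has $S=s$ and positive probability. For a hard profile $x$, we have $p_v=1/n_v$ and $r_{a_1}(x)=1$. In the counterfactual world all tags are $s'$, so the first case of (1) is never reached and (1) becomes (5). Thus

$$\bar\Delta_{a_1}(x)=\operatorname{val}(g).$$

We use two special kinds of nodes. A *chance node* has $n_v=1$ and must follow $\theta_v$. Copying and other deterministic operations are of this kind. A *free node* has $\theta_v$ uniform on $n_v$ allowed values and may choose any distribution on them. The payoff is linear in each kernel, so free nodes may be assumed deterministic. Nodes not mentioned below have a single value apart from their tag.

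To obtain positive tables, mix every row for $\mathbf X$ with the uniform distribution, giving the latter weight $\eta=\varepsilon/(100|\mathbf X|N)$. Hard profiles have $p_v\ge1/(2N)$ before and after the change. By Lemma 1, their discrepancies move by less than $\varepsilon/2$. Every profile now has probability at least $(\eta/N)^{|\mathbf X|}$, and the hard profiles retain total probability at least $0.49$. It therefore suffices to produce a gap of $\varepsilon/2$ versus $1-\varepsilon/2$ under (5).

### D.2 Graphs with a v-Structure

Let $u\to c\leftarrow v$ be a v-structure. Take a graph on $n$ vertices and an integer $k$, adding isolated vertices so that $k$ divides $n$. Let $\theta_u$ and $\theta_v$ be uniform on the vertices, with $n_u=n_v=n/k$. The node $c$ tests whether the two vertices are adjacent. This bit is copied along a path to $R$ and serves as $g$.

All parents of $u$ and $v$ are constant in the counterfactual world. The two nodes therefore choose independent distributions, each bounded by $1/k$. The extreme points are the uniform distributions on $k$-sets, so

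$$
\operatorname{val}(g)=\max_{|V_1|=|V_2|=k}\frac{\#\{(i,j)\in V_1\times V_2:i\text{ is adjacent to }j\}}{k^2}.
$$

This equals one exactly when the graph contains $K_{k,k}$. By (F1), exact computation is NP-hard.

A $k$-clique gives value at least $1-1/k$. If every $k$-set has density at most $\eta$, averaging shows that $V_1\cup V_2$ does too. This union has at most $2k$ vertices, so the value is at most $4\eta$. Take $\eta=\varepsilon/8$. Instances with $k<2/\varepsilon$ can be solved by enumeration. Thus (F2) completes part 2 of Theorem 2. ∎

### D.3 Graphs with a Bypass

Let $(u,v)$ be a bypass. There is a path $u\to w_1\to\dots\to w_j\to v$ with $j\ge1$. There is also a path from $u$ to $R$ that starts with a child outside $An(v)$, and hence stays outside $An(v)$. Copy the value of $u$ along this second path, and the value of $v$ along any path to $R$. A node on both carries both values. None of these copying nodes is an ancestor of $v$.

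Take a label cover instance from (F4), and set up the nodes as follows.

- The kernel $\theta_u$ is uniform on $Y\times\Sigma$, and $n_u=|\Sigma|$. Thus $u$ chooses any distribution with $q(y,\beta)\le1/|Y|$.
- The chance node $w_1$ draws a uniform neighbor $z$ of $y$. The other $w_i$ copy $z$.
- The free node $v$ chooses a pair $(z,\alpha)$ from $\{z\}\times\Sigma$.
- The payoff is $g=\mathbb 1[\phi_{zy}(\alpha)=\beta]$, and is zero on non-edges.

Because $u\notin pa(v)$, the node $v$ sees only $z$.

If a labeling $\lambda$ satisfies every edge, let $q$ be uniform on the pairs $(y,\lambda(y))$ and let $v$ answer $\lambda(z)$. The payoff is one.

Now suppose every labeling satisfies at most an $\eta$ fraction of the edges. A deterministic kernel at $v$ is a labeling $\lambda$ of $Z$. Let $\sigma(y,\beta)$ be the fraction of neighbors $z$ of $y$ with $\phi_{zy}(\lambda(z))=\beta$. Since $\sum_\beta\sigma(y,\beta)=1$, the squared payoff satisfies

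$$
\Big(\sum_{y,\beta}q\,\sigma\Big)^2
\le\sum_{y,\beta}q\,\sigma^2
\le\frac1{|Y|}\sum_{y,\beta}\sigma(y,\beta)^2
\le\frac1{|Y|}\sum_y\max_\beta\sigma(y,\beta)
\le\eta.
$$

For the last inequality, label each $y$ by a maximizing $\beta$ and use regularity. Taking $\eta=\varepsilon^2/4$ proves part 3 of Theorem 2. ∎

### D.4 Proof of Theorem 3

Fix $k\ge2$ and take a formula of size $n$ from (F3). Put $h=\lceil n^{1/k}\rceil$, and choose a prime field $\mathbb F$ with $3h\le|\mathbb F|\le6h$. Index the variables by $j\in\{0,\dots,h-1\}^k\subseteq\mathbb F^k$. Use the following mediators, each a child of $S$ and a parent of $R$.

- Independent chance nodes draw a uniform clause and uniform $z_1,\dots,z_k\in\mathbb F$.
- A free node with parents $z_1,\dots,z_k$ outputs $O(z)\in\mathbb F$.
- For each $i\le k$, a free node has the clause and $z_{<i}$ as parents. For each of the clause's three variables, it outputs a univariate polynomial $L_i$ of degree below $h$.

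No directed path within $\mathbf B$ has two edges, so there is no bypass. The chance nodes form v-structures at $R$. The graph therefore has type II. Moreover, $\log N=O(n^{1/k}\log n)$.

The payoff is one when two conditions hold. First, for each variable $j$ of the clause,

$$
L_i(z_i)=L_{i+1}(j_{i+1})\quad(i<k),\qquad L_k(z_k)=O(z).
$$

Second, the three values $L_1(j_1)$ satisfy the clause, with nonzero read as true.

If the formula is satisfiable, interpolate a satisfying assignment by a polynomial $f$ of degree below $h$ in each coordinate. The choices $O=f$ and $L_i(\cdot)=f(z_{<i},\cdot,j_{>i})$ give payoff one.

Conversely, suppose deterministic choices give payoff $1-\eta$. Set $O_k=O$, and decode downwards as follows. Given $O_i(z_{\le i};j_{>i})$, let $\hat L_i$ be the polynomial of degree below $h$ that agrees with $O_i(z_{<i},\cdot\,;j_{>i})$ on more than two thirds of $\mathbb F$. Use the zero polynomial if none exists. At most one exists, since two would agree on more than $h$ points. Put

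$$O_{i-1}(z_{<i};j_{\ge i})=\hat L_i(j_i).$$

The resulting assignment $O_0$ does not depend on the clause.

Fix one of the three positions in the random clause, and let $j$ be its variable. Define $e_i=\Pr[L_i(z_i)\ne O_i(z_{\le i};j_{>i})]$. The last check gives $e_k\le\eta$. The coordinate $z_i$ is uniform given the clause and $z_{<i}$, which determine both $L_i$ and $\hat L_i$. Hence $\Pr[L_i\ne\hat L_i]\le3e_i$. The other checks then give $e_{i-1}\le\eta+3e_i$ for $i\ge2$.

It follows that $\Pr[L_1(j_1)\ne O_0(j)]\le3e_1\le4^k\eta$. Thus $O_0$ violates at most a $4^{k+1}\eta$ fraction of the clauses. In the unsatisfiable case of (F3), the value is at most $1-\zeta4^{-k-1}$.

Take $\varepsilon=\zeta4^{-k-2}$ and $k>c/\xi$. An algorithm with the running time in Theorem 3 would solve (F3) in time $2^{O(n^\xi)}$, contradicting ETH. ∎

## Appendix E: Regret Bound and Hardness of Fair Learning

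*Proof of Theorem 4, part 1.* Every arm has discrepancy at most one, and $a_0$ has discrepancy zero. The exploration rounds are therefore certifiably fair.

During exploration, each parent assignment in $\mathbf X$ has probability at least $\rho$, and each profile–arm pair has probability at least $\rho\tau/M$. Fix a small constant $c_0>0$. With a sufficiently large constant in $T_1$, Chernoff and Hoeffding bounds give the following with probability at least $1-\delta$. Every table row is estimated within $c_0\rho\gamma$ in total variation, and every mean reward within $c_0\gamma$. Since $p_v\ge P(x)\ge\rho$, Lemma 1 yields

$$
|\hat r_\pi(x)-r_\pi(x)|\le\gamma,\qquad
|\hat\Delta_\pi(x)-\bar\Delta_\pi(x)|\le\gamma
\qquad\text{for all }x,\pi.
\tag{6}
$$

Fix a later round with customer $x$. By Theorem 1, $F$ is the minimum of the linear function $\hat r_\pi(x)$ and the linear functions

$$
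\hat r_\pi(x)+1\pm\tau^{-1}\big(\mathbb E_Q[\hat r_\pi(x[b])]-\hat r_\pi(x)\big),
$$

where $Q$ ranges over strategies for the estimated tables. All are bounded in absolute value by $3/\tau$. At any $\pi$, computing both sharp bounds to accuracy $\gamma$ supplies one of these functions whose value is at most $F(\pi)+\gamma/\tau$.

Run Hedge against these responses for $O(\log M/\gamma^2)$ iterations, so that its average regret is at most $\gamma/\tau$. Every response dominates $F$, and $F$ is concave. The average iterate therefore satisfies $F(\bar\pi)\ge\max F-2\gamma/\tau$. One more bound computation gives $D$. Theorem 2 gives the running times. On type III, the bounds can be computed by enumerating the extreme points of (1).

Let $\kappa=\min\{1,\tau/D\}$. By (6), $D\ge\bar\Delta_{\bar\pi}(x)$, so

$$\bar\Delta_{\pi_t}(x)=\kappa\,\bar\Delta_{\bar\pi}(x)\le\tau.$$

Also, $1-\kappa\le(D-\tau)_+/\tau$, and (6) gives $\max F\ge\mathrm{OPT}(x)-\gamma-\gamma/\tau$. Hence

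$$
r_{\pi_t}(x)\ge r_{\bar\pi}(x)-(1-\kappa)
\ge F(\bar\pi)-\gamma-\frac{2\gamma}\tau
\ge\mathrm{OPT}(x)-\frac{7\gamma}\tau.
$$

Summing over the rounds proves the bound. ∎

*Proof of Theorem 4, part 2.* Use the positive instances of Appendix D with $\varepsilon=1/10$ and the two arms $a_0,a_1$. The path from $\mathbf A$ to $R$ lets the reward depend on the arm. Both $M$ and $1/\rho$ are polynomial in $N$. Simulate a successful learner with $\delta=\rho/100$ for $T=\max\{T_0,1000\}$ rounds.

With these two arms, $\Delta_\pi(x)=\pi(a_1)\Delta_{a_1}(x)$. For each profile $x$, a single compatible model therefore attains $\bar\Delta_\pi(x)$ for all $\pi$. The learner's history has the same law in that model as in the simulation. So, with probability at least $1-\delta$, all rounds with customer $x$ are certifiably fair.

Take a union bound over the at most $1/\rho$ profiles, and apply Hoeffding's inequality to the arrivals. With probability at least $0.9$, all rounds are certifiably fair, $\mathcal R_T\le T/10$, and at least $T/3$ customers have hard profiles. On this event, every term of the regret is nonnegative.

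If hard profiles have discrepancy at least $9/10$, fairness forces $\pi_t(a_1)\le1/9$ whenever one arrives. If their discrepancy is at most $1/10$, then $\mathrm{OPT}=1$ for them. The regret bound then forces $\pi_t(a_1)\ge7/10$ in at least one such round.

The simulation thus distinguishes the two cases in randomized polynomial time. This contradicts (F2) on type II and implies $\mathrm{NP}\subseteq\mathrm{BPP}$ on type III. ∎
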